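# Synchronization regions of switched linear networks: every sign pattern occurs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets of Laplacian eigenvalues can make a network of identical switched linear nodes synchronize. The graph is fixed, undirected and connected, and all nodes follow the same switching signal. Synchronization means exponential convergence, uniformly over all signals. For a node with one mode, the set is a finite union of intervals. We prove that with switching the only restriction is openness. For a fixed dimension, number of modes and nonnegative diagonal coupling matrix, any two disjoint open subsets of $[0,\infty)$ are exactly the sets where the worst-case master stability function of some node is negative and positive. Nodes with rational matrices give exactly the disjoint pairs of effectively open sets. The dimension and the number of modes are absolute constants, but they are very large and we do not compute them.

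## 1 Introduction

Networks of switched systems model interconnected devices whose dynamics change abruptly. In their extension of contraction theory to Carathéodory systems, di Bernardo, Liuzza and Russo [1] consider networks of the form

$$
\dot x_i=A_{\sigma(t)}x_i+\Gamma\sum_{j=1}^N w_{ij}(x_j-x_i),\qquad x_i\in\mathbb R^n. \tag{1}
$$

They split (1) into the systems $\dot z=(A_{\sigma(t)}-\lambda\Gamma)z$, one for each Laplacian eigenvalue $\lambda$. They then look for a matrix measure that is negative on all modes at the algebraic connectivity $\lambda_2$. If that measure also satisfies $\mu(-\Gamma)\le0$, as in their numerical example, it works for every larger eigenvalue.

This leads to a question. Suppose that *any* matrix measure is allowed, with a different one for each $\lambda$. What can the set of $\lambda$ that pass the test look like? This set is the synchronization region of the node under arbitrary switching.

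Without switching, such regions have been studied since the introduction of the master stability function [2]. Duan, Chen and Huang [3] constructed linear nodes whose region has any prescribed finite number of components. By the Routh–Hurwitz criterion, this number is bounded in terms of the dimension. For random switching, Lawley, Mattingly and Reed [4] obtained arbitrarily many changes of stability as the switching rate varies. For a prescribed periodic signal, infinitely many stability intervals are familiar from Hill's equation. For arbitrary switching in discrete time, stability is not a semialgebraic property [5] and boundedness is undecidable [6]. None of these results determines which regions occur, and we have not found this question in the literature.

This paper answers it for nodes with sufficiently many states and modes. We prescribe both the synchronization region and the region where a periodic signal causes exponential divergence. Any two disjoint open sets occur, exactly and in one fixed dimension (Theorem 5). We also characterize the pairs obtained from rational matrices. For instance, there is a rational node whose all-to-all network synchronizes when $N$ is prime and diverges when $N$ is composite.

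The proof uses several known devices:

- the link between stability and lossless trajectories of a dissipative switched system, as in [7];
- the simulation of a discrete system by a clock and two registers [8];
- the Diophantine description of recursively enumerable sets [9];
- the detection of integers by the sine function [10, 11];
- the conversion of a sign into growth by feedback, in the spirit of [6].

The main obstacle is that stability concerns all initial states, so a simulated computation cannot be initialized. The same difficulty arises in Hooper's immortality problem [12]. We overcome it with a cascade of irrational rotations, each of whose trajectories tests infinitely many polynomial inequalities. Carry sequences of rotations were used in a related setting by Kari [13].

## 2 Mathematical Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, and $\{x\}$ for the fractional part of $x$. The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean norm and its induced matrix norm. A matrix measure $\mu$ may be induced by any vector norm. As in [1], $\mu_{\Theta,i}(A)=\mu_i(\Theta A\Theta^{-1})$ for $i=1,2,\infty$. Openness in $[0,\infty)$ is relative. Throughout,

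$$
\xi=\frac1{1+\lambda}\in(0,1].
$$

### 2.1 Switched linear nodes

**Definition 1.** A *node* is a tuple $(A_1,\dots,A_p;\Gamma)$ of real $n\times n$ matrices. It is *rational* if all entries are rational. A *signal* is a piecewise constant map $\sigma:[0,\infty)\to\{1,\dots,p\}$ with finitely many switchings on bounded intervals.

Let $\Phi_{\sigma,\lambda}(t)$ be the transition matrix of $\dot z=(A_{\sigma(t)}-\lambda\Gamma)z$ on $[0,t]$. The function $G_\lambda(t)=\sup_\sigma\|\Phi_{\sigma,\lambda}(t)\|$ is submultiplicative.

**Definition 2.** The *master stability function* of a node is

$$
\Lambda(\lambda)=\lim_{t\to\infty}\frac{\log G_\lambda(t)}t=\inf_{t>0}\frac{\log G_\lambda(t)}t .
$$

The *synchronization region* is $\{\lambda\ge0:\Lambda(\lambda)<0\}$. The *divergence region* is $\{\lambda\ge0:\Lambda(\lambda)>0\}$.

We use two standard facts.

**(F1)** Transition matrices converge locally uniformly when bounded coefficient matrices converge weak-*. Consequently $G_\lambda$ is unchanged if $A_{\sigma(t)}$ is replaced by arbitrary measurable functions with values in the convex hull of the modes (see [14]).

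**(F2)** $\Lambda(\lambda)>0$ if and only if some $\Phi_{\sigma,\lambda}(T)$ has spectral radius greater than one. This is the Berger–Wang theorem [15], applied to the bounded set of matrices $\Phi_{\sigma,\lambda}(1)$.

By (F1), a node can be specified by a system $\dot z=(A(u)-\lambda\Gamma)z$ that is affine in a measurable input $u$ ranging over a compact box. The modes correspond to the vertices of the box.

### 2.2 Open sets and polynomial inequalities

**Definition 3.** A subset of $\mathbb R^m$ is *effectively open* if it is the union of a recursively enumerable family of open balls with rational centres and radii [16]. The effectively open subsets of $[0,\infty)$ are the traces of those of $\mathbb R$.

**Theorem 1 (Davis, Putnam, Robinson, Matiyasevich [9]).** *For every recursively enumerable $\mathcal E\subseteq\mathbb N^m$ there is an integer polynomial $P$ such that $a\in\mathcal E$ if and only if $P(a,l)=0$ for some tuple $l$ of positive integers.*

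For a real polynomial $Q(\xi,k_1,\dots,k_r)$, put

$$
U(Q)=\{\lambda\ge0:\ Q(\xi,k)<0\text{ for some }k\in\mathbb N^r\}.
$$

**Lemma 2.** *There are integers $r,D$ such that every open $U\subseteq[0,\infty)$ equals $U(Q)$ for some real polynomial $Q(\xi,k_1,\dots,k_r)$ of degree at most $D$. If $U$ is effectively open, $Q$ can be chosen with integer coefficients.*

**Proof.** Let $I_1,I_2,\dots$ be an effective list of the bounded open rational intervals. Let $W_j$ be the union of the intervals enumerated by the $j$-th Turing machine. Put $S_j=\{s<\frac12:\ \frac14<\{4^js\}<\frac34\}$. The set

$$
\mathcal W=\bigcup_{j\ge1}(I_j\times S_j)\ \cup\ \bigcup_{j\ge1}\Big(W_j\times\big(j-\tfrac12,j+\tfrac12\big)\Big)
$$

is effectively open in the $(\xi,s)$ plane. Its section at $s=j$ is $W_j$.

Given any open $W\subseteq\mathbb R$, let $J=\{j:I_j\subseteq W\}$ and $s=\sum_{j\in J}2\cdot4^{-j-1}\le\frac16$. Then $\{4^js\}$ lies in $[\frac12,\frac23]$ for $j\in J$ and in $[0,\frac16]$ otherwise. Hence the section at this $s$ is $W$.

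Write $\mathcal W$ as the union of the discs $(d\xi-a_1+b_1)^2+(ds-a_2+b_2)^2<c^2$, where $(a_1,a_2,b_1,b_2,c,d)$ runs over a recursively enumerable subset of $\mathbb N^6$. Take $P$ from Theorem 1 for this subset. At positive integer arguments, the polynomial

$$
(d\xi-a_1+b_1)^2+(ds-a_2+b_2)^2-c^2+c^2P^2 \tag{2}
$$

is negative exactly when $P=0$ and $(\xi,s)$ lies in the corresponding disc.

Finally, write $U=V\cap[0,\infty)$ with $V\subseteq(-\frac12,\infty)$ open, and let $W$ be the image of $V$ under $\lambda\mapsto1/(1+\lambda)$. Fix $s$ in (2) so that the section is $W$. If $U$ is effectively open, we can take $V$, and hence $W$, effectively open. Then $s$ can be an integer. ∎

## 3 Master Stability of Switched Nodes: a brief overview

In (1), let $w_{ij}=w_{ji}\ge0$ define a connected graph with Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Let $E$ be the vector of deviations of the $x_i$ from their mean.

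**Definition 4.** The network *synchronizes* if there are $K,c>0$ such that $|E(t)|\le Ke^{-ct}|E(0)|$ for all signals and initial states. It *diverges* if $E$ grows exponentially for some periodic signal and initial state.

The following statements are well known (see [1, 2, 17]).

**Proposition 3.** *The network synchronizes if and only if $\Lambda(\lambda_i)<0$ for all $i\ge2$. It diverges if and only if $\Lambda(\lambda_i)>0$ for some $i\ge2$. Moreover,*

$$
\Lambda(\lambda)=\inf_\mu\max_{1\le j\le p}\mu(A_j-\lambda\Gamma). \tag{3}
$$

**Proof.** For the first two claims, diagonalize the Laplacian orthogonally and use Definition 2 and (F2). In (3), the inequality $\le$ is the contraction estimate for time-dependent switching in [1]. Conversely, for $\gamma>\Lambda(\lambda)$, the norm $z\mapsto\sup_{\sigma,t}e^{-\gamma t}|\Phi_{\sigma,\lambda}(t)z|$ gives every $A_j-\lambda\Gamma$ measure at most $\gamma$. ∎

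The reduction to $\lambda_2$ alone in [1, Section 6.3] needs a hypothesis such as $\mu(-\Gamma)\le0$. To see this, take the single mode $A=\begin{pmatrix}1&-1\\3&-1\end{pmatrix}$ and $\Gamma=\operatorname{diag}(0,1)$. Then $A-\lambda\Gamma$ has trace $-\lambda$ and determinant $2-\lambda$. The path on three vertices has $\lambda_2=1$ and $\lambda_3=3$, so it passes the test at $\lambda_2$ but diverges.

In general, the two regions obey the following restrictions.

**Proposition 4.** *The synchronization and divergence regions are disjoint and open. For a rational node, both are effectively open.*

**Proof.** The first region is the union, over $T\in\mathbb N$, of the sets $\{\lambda:G_\lambda(T)<1\}$. By (F2) and continuity, the second is the union of the sets where $\Phi_{\sigma,\lambda}(T)$ has spectral radius greater than one, with $T$ and the switching times rational. All these functions of $\lambda$ are continuous, so both regions are open.

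For a rational node, the functions are also uniformly computable. This is clear for the spectral radius of a product of exponentials. For $G_\lambda(T)$, average the coefficient matrix over consecutive intervals of length $h$, and round the convex weights to a grid of mesh $h$. By Gronwall's inequality, this changes the transition matrix by at most $Ch$, where $C$ is computable from $T$ and a bound on the matrices. By (F1), $G_\lambda(T)$ is then within $Ch$ of an explicit finite maximum. Strict inequalities for uniformly computable functions define uniformly effectively open sets [16]. ∎

## 4 Regions of Switched Linear Nodes

Our main result is that Proposition 4 lists all the restrictions.

**Theorem 5.** *There exist integers $n,p$ and a diagonal $n\times n$ matrix $\Gamma$ with nonnegative integer entries such that the following holds. For any disjoint open sets $U_-,U_+\subseteq[0,\infty)$ there are modes $A_1,\dots,A_p$ with*

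$$
\{\lambda\ge0:\Lambda(\lambda)<0\}=U_-,\qquad\{\lambda\ge0:\Lambda(\lambda)>0\}=U_+ .
$$

*The modes can be chosen rational if and only if $U_-$ and $U_+$ are effectively open.*

The two regions require different constructions, which we combine in Section 4.3.

### 4.1 Prescribing the synchronization region

**Theorem 6.** *Let $Q(\xi,k_1,\dots,k_r)$ be a real polynomial of degree at most $D$. There is a node with $\Gamma=\operatorname{diag}(1,4,0,\dots,0)$ such that $\Lambda<0$ on $U(Q)$ and $\Lambda=0$ on the rest of $[0,\infty)$. Its dimension and number of modes depend only on $r$ and $D$. It is rational if $Q$ is.*

The proof needs two lemmas. The first concerns constrained systems

$$
\begin{gathered}
q(t)\in[-b,b]^d,\qquad v(t)\in[-b,b]^m,\\
\dot q_i=v_i\quad(1\le i\le d),\qquad g_j(q,v)=0\quad(1\le j\le l).
\end{gathered} \tag{4}
$$

Here $m\ge d$, and each $g_j$ is affine in $q$ and in $v$ separately. Call $\xi$ *viable* if there are a Lipschitz $q$ and a measurable $v$ that satisfy (4) almost everywhere on $[0,\infty)$ with $q_1\equiv\xi$.

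**Lemma 7.** *For every system (4) there is a node with $\Gamma=\operatorname{diag}(1,4,0,\dots,0)$ such that, for $\lambda\ge0$, $\Lambda(\lambda)=0$ if $\xi$ is viable and $\Lambda(\lambda)<0$ otherwise. Its dimension and number of modes depend only on $d,m,l$. It is rational if $b$ and the $g_j$ are.*

**Proof.** Let $z=(z_0,\dots,z_d)$ and $u=(v,\eta,\kappa,\Omega)$. Here $v\in[-b,b]^m$, $\eta\in[-b,b]^d$, $|\kappa|\le bd$, and $\Omega$ is skew-symmetric with entries bounded by $2bd$. Let $C(u,\lambda)z$ be the vector with the following components, the first being (5):

$$
2\big((1+\lambda)z_1-z_0\big), \tag{5}
$$

$$
z_i-\eta_iz_0,\qquad(\Omega z)_0-\kappa z_0,\qquad(\Omega z)_i-\kappa z_i-v_iz_0\qquad(1\le i\le d), \tag{6}
$$

$$
z_0\,g_j\big((z_1,\dots,z_d)/z_0,\,v\big)\qquad(1\le j\le l). \tag{7}
$$

Each component is linear in $z$ and affine in $u$, and $\lambda$ occurs only in (5). Consider the node

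$$
\dot z=\Omega z-C^Ty,\qquad \dot y=Cz-y-5\lambda\,(y_1,0,\dots,0)^T. \tag{8}
$$

Its coupling matrix is $\begin{pmatrix}0&2\\-2&5\end{pmatrix}$ on $(z_1,y_1)$ and zero elsewhere. This block has eigenvalues $1,4$ and eigenvectors $(2,1),(1,2)$. A rational change of coordinates, which does not affect $\Lambda$, therefore gives the stated $\Gamma$. In the coordinates of (8),

$$
\tfrac12\tfrac d{dt}\big(|z|^2+|y|^2\big)=-|y|^2-5\lambda y_1^2, \tag{9}
$$

so $G_\lambda\le1$ and $\Lambda\le0$.

Suppose that $\xi$ is viable. Put

$$
z=\frac{(1,q)}{|(1,q)|},\quad y=0,\quad\eta=q,\quad\kappa=\frac{\dot z_0}{z_0},\quad\Omega=\dot zz^T-z\dot z^T .
$$

Both $|\dot z|$ and $|\kappa|$ are at most $|\dot q|\le bd$, so the input is admissible. Moreover, $\Omega z=\dot z$ and $Cz=0$. This is a trajectory of (8) with constant norm, so $\Lambda(\lambda)=0$ by (F1).

Conversely, let $\Lambda(\lambda)=0$. Then $G_\lambda(t)=1$ for all $t$. For each $j$, choose a trajectory with norm $1$ at time $0$ and norm at least $1-1/j$ at time $j$. Pass to a subsequence along which the initial states converge and the inputs converge weak-*. By (F1) and (9), the limit trajectory has constant norm $1$. Hence $y\equiv0$, and almost everywhere $Cz=0$ and $\dot z=\Omega z$.

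By (6), $|z_i|\le b|z_0|$, so $z_0$ is bounded away from zero. The functions $q_i=z_i/z_0$ therefore take values in $[-b,b]$ and satisfy $\dot q_i=v_i$. Finally, (7) gives $g_j(q,v)=0$, and (5) gives $q_1=\xi$. ∎

By an *expression* we mean a formula built from variables and real constants using sums, products and absolute values.

**Lemma 8.** *Let $\mathcal B$ be a compact box and $\phi(\xi,a,a')$ an expression. There is a node with $\Gamma=\operatorname{diag}(1,4,0,\dots,0)$ such that, for $\lambda\ge0$, $\Lambda(\lambda)=0$ if some infinite sequence in $\mathcal B$ satisfies*

$$
\phi(\xi,a^k,a^{k+1})=0\qquad(k\ge0), \tag{10}
$$

*and $\Lambda(\lambda)<0$ otherwise. Its dimension and number of modes do not depend on the values of the constants in $\phi$ or on the endpoints of $\mathcal B$. It is rational if these numbers are.*

**Proof.** Write $x_\pm=(|x|\pm x)/2$, and let $\ell$ be the longest side of $\mathcal B$. Consider states $\xi\in[0,1]$, $c,s\in[-1,1]$ and $a,a'\in\mathcal B$, and an input $v$ with entries in $[-2\ell,2\ell]$. Impose

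$$
\begin{gathered}
\dot\xi=0,\qquad\dot c=-s,\qquad\dot s=c,\qquad c^2+s^2=1,\\
\dot a'=c_+s_+v,\qquad\dot a=c_-s_-v,\\
c_-s_+\,\phi(\xi,a,a')=0,\qquad c_+s_-\,\phi(\xi,a',a)=0 .
\end{gathered} \tag{11}
$$

The clock $(c,s)$ visits the four quadrants in turn. In the first, only $a'$ moves. In the second, both registers are frozen and the transition from $a$ to $a'$ is checked. In the third and fourth, the registers exchange roles. Thus a solution on $[0,\infty)$ yields a sequence satisfying (10).

Conversely, $\int_0^{\pi/2}\cos t\sin t\,dt=\frac12$, so a constant input can move the active register along a segment to any point of $\mathcal B$. Hence every sequence satisfying (10) yields a solution.

It remains to put (11) in the form (4). Introduce a new state for each subexpression in the states. Subexpressions are Lipschitz on compact boxes, so some integer $b$ bounds all states and their derivatives along every solution. Now make the following replacements.

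- A range constraint on a state says that it equals a suitable affine function of a new input in $[-b,b]$.
- The relation $q_k=|q_i|$ becomes $q_k^2=q_i^2$ together with $q_k\in[0,b]$.
- A product $q_iq_j$ becomes $\tilde v q_j$, where $\tilde v$ is a new input subject to $\tilde v=q_i$.
- Each derivative $\dot q_i$ is named as an input, and the original inputs are rescaled to $[-b,b]$.

All equations are now affine in the states and in the inputs separately. Their number depends only on the form of $\phi$ and the dimension of $\mathcal B$. Apply Lemma 7 with $q_1=\xi$. ∎

**Proof (Theorem 6).** We construct a relation that admits an infinite sequence exactly when $Q(\xi,k)\ge0$ for all $k\in\mathbb N^r$.

*Step 1: a staircase.* Let $\alpha=2^{-1/(2r+1)}$. By Eisenstein's criterion, $\alpha$ has degree $2r+1$, so $1,\alpha,\dots,\alpha^{2r}$ are rationally independent. Put $\tau_k=\{k\alpha\}$. The points $\tau_1,\tau_2,\dots$ are distinct and lie in $(0,1)$.

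Let $\nu_k=2^{-k}(1,k,\dots,k^D)^T$, with components indexed by $0,\dots,D$. Then $\nu_{k+1}=M\nu_k$, where $M_{ij}=\frac12\binom ij$. The matrix $M$ has spectral radius $\frac12$. Put $f=(I-M)^{-1}\nu_1$, and for $\theta\in[0,1)$ define

$$
Y(\theta)=\sum_{k\ge1}\big(\{\theta-k\alpha\}+\alpha-\{\theta-(k-1)\alpha\}\big)\,M^{k-1}f .
$$

This bounded function is a vector version of the classical staircase series associated with a rotation (compare [18]). Shifting the summation index gives

$$
Y(\{\theta+\alpha\})=MY(\theta)+\lfloor\theta+\alpha\rfloor f. \tag{12}
$$

Since $\{\theta-k\alpha\}=\theta-\tau_k+\mathbf 1_{\theta<\tau_k}$ and $(M^{k-1}-M^k)f=\nu_k$, summation by parts gives

$$
Y(\theta)-Y(\theta')=\sum_{k\ge1:\ \theta<\tau_k\le\theta'}\nu_k\qquad(\theta\le\theta'). \tag{13}
$$

*Step 2: a test.* Write $Q(\xi,k)=\sum_\beta Q_\beta(\xi)k^\beta$ with $\beta\in\{0,\dots,D\}^r$. We keep zero coefficients, so that the form of the expression depends only on $r$ and $D$. For $\theta_j\in[0,1]$ and $y_j\in\mathbb R^{D+1}$, $1\le j\le2r$, define the polynomial

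$$
H(\xi,\theta,y)=\prod_{i=1}^r(\theta_{2i}-\theta_{2i-1})\ \sum_\beta Q_\beta(\xi)\prod_{i=1}^r(y_{2i-1}-y_{2i})_{\beta_i}.
$$

Let $J_i$ be the interval between $\theta_{2i-1}$ and $\theta_{2i}$, open on the left and closed on the right. If $y_j=Y(\theta_j)$ for all $j$, then (13) gives

$$
H=\prod_{i=1}^r|J_i|\sum_{k\in\mathbb N^r:\ \tau_{k_i}\in J_i\ \forall i}2^{-(k_1+\dots+k_r)}\,Q(\xi,k). \tag{14}
$$

*Step 3: a cascade of wheels.* The state $a$ consists of $\alpha$ and $2r$ wheels $(e_j,\theta_j,y_j)$. Here $\alpha,e_j,\theta_j\in[0,1]$, and $y_j$ lies in a rational box containing the range of $Y$. With $e_0'=1$, a transition is allowed when $2\alpha^{2r+1}=1$, $H(\xi,\theta,y)\ge0$, and for every $j$

$$
\begin{gathered}
e_j'(1-e_j')=0,\qquad e_j'(1-e_{j-1}')=0,\\
\theta_j'=\theta_j+\alpha e_{j-1}'-e_j',\qquad y_j'=y_j+e_{j-1}'(My_j+e_j'f-y_j).
\end{gathered} \tag{15}
$$

Thus the first wheel turns by $\alpha$ at every step, and each later wheel turns when its predecessor produces a carry. The test can be written as $H-|H|=0$. Summing squares expresses all the conditions as one equation $\phi=0$, whose constants are rational if $Q$ is.

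Suppose that $Q(\xi,k)\ge0$ for all $k$. Start with $\theta_j\in[0,1)$ and $y_j=Y(\theta_j)$, and always take $e_j'=\lfloor\theta_j+\alpha e_{j-1}'\rfloor$. By (12), the identities $y_j=Y(\theta_j)$ persist. By (14), the test always holds, so an infinite sequence exists.

*Step 4: every sequence detects a negative value.* Suppose that $Q(\xi,k^*)<0$. As the $J_i$ shrink around the points $\tau_{k_i^*}$, the sum in (14) tends to its term with $k=k^*$, by dominated convergence. Hence, for small $\varepsilon$, the right side of (14) is at most some $-\delta<0$ on the open box

$$
O=\prod_{i=1}^r(\tau_{k_i^*}-2\varepsilon,\tau_{k_i^*}-\varepsilon)\times(\tau_{k_i^*}+\varepsilon,\tau_{k_i^*}+2\varepsilon)\subset(0,1)^{2r}.
$$

Consider any infinite sequence of allowed transitions. A wheel that turns infinitely often also carries infinitely often, because its angle is bounded. So every wheel turns infinitely often. Each turn adds $\alpha$ modulo $1$, and $\alpha$ is irrational, so eventually all the $\theta_j$ stay in $(0,1)$. From then on, by (12), each turn multiplies $y_j-Y(\theta_j)$ by $M$. Therefore

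$$
y_j-Y(\theta_j)\to0. \tag{16}
$$

Next, put $(T\theta)_j=\sum_{i\le j}\alpha^{j-i}\theta_i$. Telescoping (15) gives

$$
(T\theta')_j=(T\theta)_j+\alpha^j-e_j' .
$$

Modulo $\mathbb Z^{2r}$, the vector $T\theta$ is thus translated by $(\alpha,\dots,\alpha^{2r})$ at each step. By Kronecker's theorem, it enters the open set $T(O)+\mathbb Z^{2r}$ infinitely often.

At such a step, $T(\theta-\theta^*)\in\mathbb Z^{2r}$ for some $\theta^*\in O$. The matrix $T$ is triangular with unit diagonal, and $|\theta_j-\theta_j^*|<1$. Induction on $j$ gives $\theta=\theta^*$. So $\theta\in O$ infinitely often.

By (16) and the uniform continuity of $H$, we have $H<0$ at all sufficiently late visits. This contradicts the test, so no infinite sequence exists. Lemma 8 completes the proof. ∎

### 4.2 Prescribing the divergence region

**Theorem 9.** *Let $Q(\xi,k_1,\dots,k_r)$ be a real polynomial of degree at most $D$. There is a node such that $\Lambda>0$ on $U(Q)$ and $\Lambda=0$ on the rest of $[0,\infty)$. Its coupling matrix is diagonal with nonnegative integer entries. This matrix and the number of modes depend only on $r$ and $D$. The node is rational if $Q$ is.*

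We first replace the integer variables by real ones, following the method of [10, 11].

**Lemma 10.** *There is a polynomial $\Psi$ in $\xi$, $\zeta_1,\dots,\zeta_l$ and $\sin\zeta_1,\dots,\sin\zeta_l$ such that, for $\lambda\ge0$,*

$$
\lambda\in U(Q)\iff\Psi(\xi,\zeta)<0\text{ for some }\zeta\in[0,\infty)^l .
$$

*The number $l$ and a bound $D'$ on the degree depend only on $r$ and $D$. The coefficients are rational if those of $Q$ are.*

**Proof.** Let $\mathbf 1=(1,\dots,1)$. By the mean value theorem, there is an integer $C$ such that

$$
|Q(\xi,\mathbf 1+x')-Q(\xi,\mathbf 1+x)|\le C\delta\Big(1+\sum_jx_j\Big)^D
$$

whenever $\xi,\delta\in[0,1]$, $x\ge0$ and $|x_j'-x_j|\le\delta(1+x_j)$. Consider the following inequalities in nonnegative variables:

$$
\begin{gathered}
(t_0-3)(t_0-4)<0,\qquad\delta<1,\qquad\sin^2t_j<\delta^2\quad(0\le j\le r),\\
(t_j-x_jt_0)^2<\delta^2\quad(1\le j\le r),\qquad Q(\xi,\mathbf 1+x)+C\delta\Big(1+\sum_jx_j\Big)^D<0 .
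\end{gathered}
$$

If $Q(\xi,k)<0$, they hold with $x=k-\mathbf 1$, $t_0=\pi$, $t_j=\pi x_j$ and small $\delta>0$.

Conversely, suppose that they hold. Let $\pi x_j'$ be a multiple of $\pi$ nearest to $t_j$. Then $x_j'$ is a nonnegative integer, $x_0'=1$, and $|t_j-\pi x_j'|\le\pi\delta/2$. For $j\ge1$,

$$
\pi|x_j-x_j'|\le x_j|\pi-t_0|+|x_jt_0-t_j|+|t_j-\pi x_j'|\le\pi\delta(1+x_j).
$$

Hence $Q(\xi,k)<0$ for $k_j=1+x_j'$.

Write the inequalities as $F_i<0$, introduce new variables $s_i\ge0$, and set

$$
\Psi=\sum_i(1+s_iF_i)^2-1 .
$$

If $\Psi<0$, then every $F_i<0$. If every $F_i<0$, then $s_i=-1/F_i$ gives $\Psi=-1$. ∎

**Proof (Theorem 9).** For inputs $u_j\in[0,1]$, consider

$$
\dot a=1-(1+\lambda)a,\quad\dot b=-(1+\lambda)b,\quad\dot\zeta_j=u_j,\quad\dot S_j=u_jC_j,\quad\dot C_j=-u_jS_j,
$$

started from $a=\zeta_j=S_j=0$ and $b=C_j=1$. Then $a=\xi(1-b)$ and $S_j=\sin\zeta_j$. The vector $\varphi$ of all monomials of degree at most $2D'$ in these variables satisfies

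$$
\dot\varphi=(B(u)-\lambda\Gamma_0)\varphi,\qquad\varphi(0)=\varphi_0 .
$$

Here $B$ is affine in $u$ with integer coefficients. The matrix $\Gamma_0$ is diagonal and records the degree of each monomial in $(a,b)$.

Since $\xi^i(1-b)^{D'}=a^i(1-b)^{D'-i}$, there is a vector $h$, independent of $\lambda$, such that

$$
h^T\varphi=(1-b)^{D'}\Psi(\xi,\zeta).
$$

Choose an integer $\gamma$ with $\mu_2(B(u))\le\gamma-1$ for all $u$. Choose a rational $\varepsilon>0$ with $\varepsilon|h||\varphi_0|\le\frac14$. With two further inputs $u_{\rm in},u_{\rm out}\in[0,1]$, define the node

$$
\dot x=-\varepsilon u_{\rm out}h^Tw,\qquad\dot w=(B(u)-\gamma I-\lambda\Gamma_0)w+u_{\rm in}\varphi_0x . \tag{17}
$$

Zero inputs keep $x$ constant, so $\Lambda\ge0$.

The transition matrix $\Xi$ of the homogeneous $w$-equation satisfies $\|\Xi(t,s)\|\le e^{-(t-s)}$. The solution of (17) starting at $(1,0)$ obeys

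$$
\dot x(t)=-\int_0^tK(t,s)x(s)\,ds,\qquad|K(t,s)|\le\tfrac14e^{-(t-s)},
$$

where

$$
K(t,s)=\varepsilon u_{\rm out}(t)u_{\rm in}(s)\,e^{-\gamma(t-s)}\big(1-e^{-(1+\lambda)(t-s)}\big)^{D'}\,\Psi\Big(\xi,\int_s^tu\Big).
$$

*Case 1: $\lambda\notin U(Q)$.* Then $K\ge0$. Put $g(t)=\frac14\int_0^te^{-(t-s)}|x(s)|\,ds$, so that $|\dot x|\le g$. We claim that $g<x/2$ at all times.

This holds at $t=0$. If it first failed at $T$, then $x(t)e^{t/2}$ would be positive and nondecreasing on $[0,T]$. This would give

$$
g(T)\le\tfrac14x(T)\int_0^Te^{-(T-s)/2}\,ds<\tfrac12x(T),
$$

a contradiction. Hence $x>0$, and $K\ge0$ makes $x$ nonincreasing. It follows that $0<x\le1$ and $|w|\le|\varphi_0|$. The same bounds hold for any starting time.

For a general initial state $(x_0,w_0)$, subtract $(0,\Xi(t,0)w_0)$ from the solution. The remainder solves (17) from $(x_0,0)$, with a forcing term of size at most $\varepsilon|h||w_0|e^{-t}$ in the $x$-equation. By variation of constants, it is bounded by a fixed multiple of $|x_0|+|w_0|$, for all inputs. Therefore $\Lambda(\lambda)=0$.

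*Case 2: $\lambda\in U(Q)$.* Choose $\zeta^*\ge0$ with $\Psi(\xi,\zeta^*)<0$, and $T>\max_j\zeta_j^*$. Set $u_{\rm in}=1$ on $[0,1]$, $u_j=1$ on $[1,1+\zeta_j^*]$, and $u_{\rm out}=1$ on $[T+1,T+2]$. At all other times the inputs vanish.

Then $K<0$ for $t\in[T+1,T+2]$ and $s\in[0,1]$, and $K=0$ elsewhere. Since $x=1$ on $[0,1]$, we obtain $x(T+2)>1$.

As $t\to\infty$, the transition matrix of (17) tends to a matrix whose only nonzero row is the first, with diagonal entry $x(T+2)$. Its spectral radius therefore exceeds one for large $t$. By (F2), $\Lambda(\lambda)>0$. ∎

### 4.3 Prescribing both regions

**Proof (Theorem 5).** By Lemma 2, $U_\pm=U(Q_\pm)$, with $r$ and $D$ absolute constants. Apply Theorem 6 to $Q_-$ and Theorem 9 to $Q_+$. This gives nodes $(A_i^-;\Gamma^-)$ and $(A_j^+;\Gamma^+)$, with master stability functions $\Lambda^-$ and $\Lambda^+$. Define

$$
A_{(i,j)}=A_i^-\otimes I+I\otimes A_j^+,\qquad\Gamma=\Gamma^-\otimes I+I\otimes\Gamma^+ .
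$$

A signal for this node is an arbitrary pair of signals, and its transition matrix is the Kronecker product of theirs. The spectral norm is multiplicative under Kronecker products. Hence

$$
\Lambda=\Lambda^-+\Lambda^+ .
$$

The first term is negative on $U_-$ and zero elsewhere. The second is positive on $U_+$ and zero elsewhere. Since the two sets are disjoint, $\Lambda$ has the required signs.

The dimension, the number of modes and $\Gamma$ do not depend on $U_\pm$. If both sets are effectively open, all matrices can be taken rational. The converse is Proposition 4. ∎

### Remarks

- Equivalently, $\Lambda$ can have the sign of any continuous function on $[0,\infty)$. For example, its zero set can be a Cantor set of positive measure.
- If only the synchronization region is prescribed, two diffusing variables suffice, by Lemma 2 and Theorem 6.
- The diagonal matrix $\Gamma$ in Theorem 5 has to be singular. Otherwise $\mu_2(A_j-\lambda\Gamma)<0$ for all large $\lambda$.
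- The strict inequalities in the proof of Proposition 4 are open conditions on the modes as well. The signs on given compact subsets of $U_-$ and $U_+$ therefore survive small perturbations of the node. We give no estimate of the margins.

## 5 Applications

### 5.1 All-to-all networks

The only nonzero Laplacian eigenvalue of the unweighted complete graph is $N$.

**Corollary 11.** *For every $S\subseteq\{2,3,\dots\}$ there is a node, with the $n,p,\Gamma$ of Theorem 5, whose unweighted all-to-all network synchronizes for $N\in S$ and diverges for every other $N\ge2$. The node can be chosen rational if and only if $S$ is decidable.*

**Proof.** Let $U_-$ be the union of the intervals $(N-\frac12,N+\frac12)$ over $N\in S$. Let $U_+$ be the corresponding union over the other $N\ge2$. Apply Theorem 5 and Proposition 3.

If $S$ is decidable, both sets are effectively open. Conversely, for a rational node, Proposition 4 makes both $S$ and its complement recursively enumerable. ∎

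Taking $S$ to be the primes gives the example in the Introduction.

### 5.2 Limits of the standard matrix measures

By (3), matrix measures certify the entire synchronization region. The usual weighted measures need not do so.

**Corollary 12.** *Take the node constructed in Corollary 11 for an infinite set $S$. Only finitely many $N\in S$ admit an invertible $\Theta$ and an $i\in\{1,2,\infty\}$ with $\max_j\mu_{\Theta,i}(A_j-N\Gamma)<0$, even when $\Theta$ and $i$ may depend on $N$.*

**Proof.** By the Tarski–Seidenberg theorem, the set of $\lambda\ge0$ certified by these measures is semialgebraic. It is therefore a finite union of intervals. It lies in $U_-$, so it meets only finitely many components of $U_-$. Each component contains exactly one integer. ∎

### 5.3 An example

Simple patterns do not require Theorem 1. Take $r=1$ and

$$
Q_-=\big((2k-1)\xi-1\big)(2k\xi-1),\qquad Q_+=(2k\xi-1)\big((2k+1)\xi-1\big).
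$$

Then $U(Q_-)=\bigcup_{k\ge1}(2k-2,2k-1)$ and $U(Q_+)=\bigcup_{k\ge1}(2k-1,2k)$. The constructions of Section 4, with only two wheels, give a rational node with

$$
\operatorname{sign}\Lambda(\lambda)=-\operatorname{sign}\sin(\pi\lambda).
$$

Two such nodes joined by one edge alternate infinitely often between synchronization and divergence as the weight of the edge increases.

## 6 Conclusions

We have characterized the synchronization and divergence regions of arbitrarily switched linear nodes on fixed undirected graphs. They are exactly the disjoint pairs of open sets, or of effectively open sets when the matrices are rational. A single dimension, number of modes and diagonal coupling matrix suffice for all pairs. Any reduction of the network test to $\lambda_2$, or to the extreme eigenvalues, must therefore rest on additional structure, such as one measure that works throughout the spectral interval.

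The construction prescribes the sign of the master stability function and not its values. We do not know the smallest dimension for which Theorem 5 holds, or whether two modes suffice.
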